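# A SHORT PROOF OF THE SPECTRAL PROPERTIES OF THE AINV$\mathcal K$ PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Al-Baali, Caliciotti, Fasano, and Roma on the spectrum of a symmetric matrix $A$ of order $n$ under an AINV$\mathcal K$ preconditioner built from $h$ Lanczos steps. The setting is theirs: arithmetic is exact, the Lanczos matrix is nonsingular, and scalar pivots are used if $A$ is positive definite. All the clustering statements follow from one identity. The other two spectral statements concern the parameter value $a=0$, and follow from a dimension count and a Rayleigh quotient. Both come out slightly stronger. Counting multiplicities, at least $n-h-1$ further eigenvalues, rather than $n-h-2$, lie between the extreme eigenvalues of $A$, and the enclosure of the whole spectrum has an explicit error term.

**Key words.** symmetric indefinite systems, Lanczos process, approximate inverse preconditioners, eigenvalue clustering

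**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction.

Suppose that a Lanczos-based method is applied to

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric and possibly indefinite, as happens in the inner iterations of a truncated Newton method. The vectors generated in the first $h$ steps can be reused to build a preconditioner $M$. One then wants to know which eigenvalues of $MA$ take prescribed values, and where the others lie.

For limited memory preconditioners these questions are treated in [7] when $A$ is positive definite, and in [6] when it is indefinite. Preconditioners assembled from the Krylov basis and its tridiagonal matrix were studied by Fasano and Roma [3, 4]. Al-Baali, Caliciotti, Fasano, and Roma [1] extended them to the AINV$\mathcal K$ class, whose spectral properties are collected in [1, Theorem 5.1].

The proof in [1] is the only one of that theorem known to us. It completes the Lanczos vectors to an orthogonal matrix, factorizes the inverse of a bordered matrix, and computes a $3\times3$ block matrix with the eigenvalues of $MA$, distinguishing cases by the order of the last pivot. It then applies the theorems of Poincaré, Weyl, and Gershgorin. We replace all these steps by two observations:

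- $M^{-1}$ satisfies a relation of the same form as the Lanczos relation for $A$. Subtracting one from the other gives the four clustering statements at once.
- When the parameter $a$ of the class vanishes, $M$ is the identity on the orthogonal complement of the Krylov subspace. The two localization statements then need only the spectral theorem and the Cauchy–Schwarz inequality.

The tools are classical. Taking absolute values in a block diagonal factor, so as to obtain eigenvalues $\pm1$, is due to Gill, Murray, Ponceleón, and Saunders [5]. The form of $M^{-1}$ is used in [1, Proposition 5.4] to bound a condition number; see also [3]. The $M^{-1}$-inner product is standard in preconditioning (see, e.g., [9]). Counting eigenvalues in an interval from a residual bound on a subspace is the principle behind Lehmann's intervals (see [2] and [8, Chapter 10]). No result of these works is assumed below.

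Sections 2 and 3 give the definitions. Section 4 contains the theorem and its proof, followed by a comparison with [1] and by examples on the formulation of the statement. Section 5 concludes.

We write $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$ for the extreme eigenvalues of $A$, $e_i$ for the $i$th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The symbol $\perp$ refers to the Euclidean inner product. Eigenvalues are always counted with multiplicity.

## 2. Preliminaries.

### 2.1. The Lanczos relation.

After $h$ steps, $1\le h\le n-1$, the Lanczos process has produced orthonormal vectors $u_1,\dots,u_{h+1}$ and a scalar $\rho_{h+1}$ with

$$AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T. \tag{2.1}$$

Here $R_j=[u_1\ \cdots\ u_j]$, and $T_h=R_h^TAR_h$ is tridiagonal. We denote the range of $R_j$ by $\mathcal K_j$.

### 2.2. Factorization of the tridiagonal matrix.

The solver computes

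$$T_h=L_hB_hL_h^T, \tag{2.2}$$

where $L_h$ is unit lower triangular and $B_h$ is symmetric block diagonal, with blocks (pivots) of order one or two. If $A$ is positive definite, (2.2) is understood to be the usual factorization with $B_h$ diagonal, as in [1, (2.3) and the proof of Theorem 5.1(iv)].

Diagonalizing each block gives

$$B_h=U_hD_hU_h^T,\qquad D_h=\operatorname{diag}\{d_1,\dots,d_h\},$$

where $U_h$ is orthogonal and has the block structure of $B_h$. We put $|D_h|=\operatorname{diag}\{|d_1|,\dots,|d_h|\}$.

## 3. The AINV$\mathcal K$ class of preconditioners.

The construction in [1] requires the following.

*Assumption* 3.1. Relations (2.1) and (2.2) hold, and $T_h$ is nonsingular.

Nonsingularity is implicit in [1], where $|D_h|$ is inverted. We do not need the further hypotheses made there, that $T_h$ is irreducible and $L_h$ is bidiagonal.

Given $a\in\mathbb R$ and $W_h=\operatorname{diag}\{w_1^2,\dots,w_h^2\}$ with real $w_i\ne0$, set

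$$S_h=L_hU_h\,W_h|D_h|\,U_h^TL_h^T,\qquad 
\mathcal T_h=\begin{bmatrix}S_h&ae_h\\ ae_h^T&1\end{bmatrix}. \tag{3.1}$$

The matrix $S_h$, written $|\widehat T_h|$ in [1], is positive definite. Its Schur complement in $\mathcal T_h$ is

$$\Delta_h=1-a^2\eta_h^2,\qquad\text{where}\quad \eta_h=(e_h^TS_h^{-1}e_h)^{1/2}. \tag{3.2}$$

If $\Delta_h\neq0$, then $\mathcal T_h$ is invertible, and the preconditioner is

$$M=M_h(a,W_h)=\left(I_n-R_{h+1}R_{h+1}^T\right)+R_{h+1}\mathcal T_h^{-1}R_{h+1}^T. \tag{3.3}$$

Finally, let

$$\theta_i=\frac{\operatorname{sign}(d_i)}{w_i^2},\qquad \sigma_{\min}=\min_{1\le i\le h}\theta_i,\qquad \sigma_{\max}=\max_{1\le i\le h}\theta_i. \tag{3.4}$$

The $\theta_i$ are the numbers $\sigma_i/w_i^2$ of [1]; see [1, (5.9)].

## 4. Spectral properties of the preconditioned matrix.

The items below are numbered as in [1, Theorem 5.1].

**THEOREM 4.1.** *Let Assumption* 3.1 *hold, with $B_h$ diagonal when $A$ is positive definite. Let $\Delta_h\ne0$, and let $M$ be given by* (3.3).

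(i) *If $\Delta_h>0$, the matrix $M$ is positive definite.*

(ii) *At least $h-2$ eigenvalues of $MA$ belong to $\{\pm1/w_1^2,\dots,\pm1/w_h^2\}$, namely $\theta_1,\dots,\theta_{h-2}$.*

(iii) *For diagonal $B_h$, at least $h-1$ eigenvalues belong to that set, namely $\theta_1,\dots,\theta_{h-1}$.*

(iv) *For positive definite $A$, at least $h-1$ eigenvalues belong to $\{1/w_1^2,\dots,1/w_h^2\}$, namely $\theta_1,\dots,\theta_{h-1}$.*

(v) *For positive definite $A$ and $a=w_h^2\rho_{h+1}$, at least $h$ eigenvalues belong to $\{1/w_1^2,\dots,1/w_h^2\}$, namely $\theta_1,\dots,\theta_h$.*

(vi) *For $a=0$, the eigenvalues of $MA$ are real. After those named in* (ii)–(v) *are removed from the list of $n$ eigenvalues, at least $n-h-1$ of the rest lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$.*

(vii) *For $a=0$, every eigenvalue $\lambda$ of $MA$ satisfies*

$$\min\{\sigma_{\min},\lambda_{\min}(A)\}-\eta_h|\rho_{h+1}|\ \le\ \lambda\ \le\ \max\{\sigma_{\max},\lambda_{\max}(A)\}+\eta_h|\rho_{h+1}|. \tag{4.1}$$

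*Proof.* By (3.3), $M$ acts as $\mathcal T_h^{-1}$ on $\mathcal K_{h+1}$, in the basis $u_1,\dots,u_{h+1}$, and as the identity on $\mathcal K_{h+1}^\perp$. If the Schur complement $\Delta_h$ is positive, then $\mathcal T_h$ is positive definite, which proves (i).

For any $\Delta_h\neq0$, the inverse $N=M^{-1}$ satisfies $NR_{h+1}=R_{h+1}\mathcal T_h$. The first $h$ columns of this equation are

$$NR_h=R_hS_h+a\,u_{h+1}e_h^T. \tag{4.2}$$

*Items* (ii)–(v). For $i=1,\dots,h$ let $y_i=L_h^{-T}U_he_i$. The vectors $p_i=R_hy_i$ are linearly independent. The factorizations of $T_h$ and $S_h$, together with $L_he_h=e_h$, give

$$T_hy_i=d_iL_hU_he_i=\theta_iS_hy_i,\qquad e_h^Ty_i=e_h^TU_he_i .$$

Subtract $\theta_i$ times (4.2) from (2.1), and apply the result to $y_i$:

$$(A-\theta_iN)\,p_i=(\rho_{h+1}-a\theta_i)\,(e_h^TU_he_i)\,u_{h+1}. \tag{4.3}$$

Thus $MAp_i=\theta_ip_i$ whenever one of the two scalar factors on the right vanishes. The second factor vanishes for $i\le h-2$, and for $i\le h-1$ if $B_h$ is diagonal. This proves (ii) and (iii). If $A$ is positive definite, then $B_h$ is diagonal with positive diagonal entries, so $\theta_i=1/w_i^2$ and (iv) follows. If also $a=w_h^2\rho_{h+1}$, the first factor vanishes for $i=h$, which proves (v).

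From now on let $a=0$. Then $N$ is positive definite by (i), and $MA$ is self-adjoint for the inner product $\langle x,x'\rangle_N=x^TNx'$, because $N(MA)=A$ is symmetric. In particular its eigenvalues are real. Moreover, by (3.1),

$$Mz=Nz=z\qquad\text{for all } z\in\mathcal K_h^\perp. \tag{4.4}$$

*Item* (vi). Write $[\lambda_{\min}(A),\lambda_{\max}(A)]=[c-r,c+r]$. If $x\in\mathcal K_{h+1}^\perp$, then $R_h^TAx=(AR_h)^Tx=0$ by (2.1). Hence (4.4) applies to both $x$ and $Ax$, and

$$\|MAx-cx\|_N=\|Ax-cx\|\le r\|x\|=r\|x\|_N. \tag{4.5}$$

Let $Z$ be the $N$-orthogonal complement of the eigenvectors $p_i$ found above. It contains $\mathcal K_{h+1}^\perp$ by (4.4), and it has an $N$-orthonormal basis of eigenvectors of $MA$, which carry the remaining eigenvalues. Let $Z'$ be spanned by those basis vectors whose eigenvalues satisfy $|\lambda-c|>r$. Every nonzero $x\in Z'$ has $\|MAx-cx\|_N>r\|x\|_N$, so $Z'\cap\mathcal K_{h+1}^\perp=\{0\}$ by (4.5). The number of remaining eigenvalues in $[c-r,c+r]$ is therefore

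$$\dim Z-\dim Z'\ \ge\ \dim\mathcal K_{h+1}^\perp=n-h-1.$$

*Item* (vii). Let $Ax=\lambda Nx$ with $\|x\|_N=1$, and write $x=R_hy+z$ with $z\in\mathcal K_h^\perp$. By (4.2), (4.4), and (2.1),

$$1=y^TS_hy+\|z\|^2,\qquad 
\lambda=x^TAx=\left(y^TT_hy+z^TAz\right)+2\rho_{h+1}(e_h^Ty)(u_{h+1}^Tz).$$

Since $d_i=\theta_iw_i^2|d_i|$, the factorizations of $T_h$ and $S_h$ give $\sigma_{\min}\,y^TS_hy\le y^TT_hy\le\sigma_{\max}\,y^TS_hy$. Hence $y^TT_hy+z^TAz$ lies between $\min\{\sigma_{\min},\lambda_{\min}(A)\}$ and $\max\{\sigma_{\max},\lambda_{\max}(A)\}$. By the Cauchy–Schwarz inequality,

$$2\,|e_h^Ty|\,|u_{h+1}^Tz|\le2\eta_h\,(y^TS_hy)^{1/2}\,\|z\|\le\eta_h\left(y^TS_hy+\|z\|^2\right)=\eta_h,$$

and (4.1) follows. ∎

We now compare Theorem 4.1 with [1, Theorem 5.1]. Items (i)–(v) are the same. Item (vi) is stated there with $n-h-2$ in place of $n-h-1$. Item (vii) is stated there with an error $\mathcal O(\rho_{\max})$, where $\rho_{\max}=\max\{|\rho_{h+1}|,|\rho_{h+2}|\}$ also involves the next Lanczos coefficient.

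The bound (4.1) implies that statement, and the constant $\eta_h$ introduces no new dependence. Indeed,

$$\eta_h=\|(W_h|D_h|)^{-1/2}U_h^Te_h\|$$

is determined by the last pivot and its weights. The same vector, multiplied by $\rho_{h+1}$, is a block of the matrix estimated by $\mathcal O(\rho_{\max})$ in [1].

The two proofs have some points of contact. Up to scaling, the eigenvectors $p_i$ are those which appear in [1] as coordinate vectors after a change of variables. Separating a decoupled part from a coupling term in (vii) also follows [1]. We split only at $\mathcal K_h$, which is why $\rho_{h+2}$ disappears.

*Remark* 4.2. The argument for (vi) differs from that of [1] and repairs one of its steps. That step selects $n-h-2$ eigenvectors, each with first component zero, of the matrix representing the compression of $A$ to $\mathcal K_{h+1}^\perp$. Such eigenvectors need not exist. If $A$ is irreducible tridiagonal and $u_i=e_i$, this matrix is irreducible tridiagonal too, and the three-term recurrence shows that all its eigenvectors have nonzero first component.

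*Remark* 4.3. The proof of (vi) also applies to any $a$ with $\Delta_h>0$, with the count $n-h-2$. Replace $\mathcal K_{h+1}^\perp$ by its subspace defined by $u_{h+1}^TAx=0$. For $x$ in this subspace, both $x$ and $Ax$ lie in $\mathcal K_{h+1}^\perp$, where $M$ and $N$ are the identity. Hence (4.5) and the dimension count remain valid.

### 4.1. Issues on the formulation of the theorem.

Three points are left implicit in the statement in [1]: the use of multiplicities, the dependence of the $\mathcal O$-constant, and the choice of pivots for positive definite $A$. The following examples, which are not part of the proof, show that the stronger reading of each point is false. In all of them $u_i=e_i$ and $a=0$.

*Example* 4.4 (multiplicities). In [1] the eigenvalues of item (vi) are said not to coincide with those of (ii)–(v). This has to mean different entries of the list of eigenvalues, because their values may be equal.

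Take $h\ge2$, $n\ge h+5$, $W_h=I_h$, and $A=\operatorname{blkdiag}\{A_0,I_{n-h-1}\}$, with $A_0$ positive definite and irreducible tridiagonal of order $h+1$. Then $MA$ fixes $p_1,\dots,p_{h-1}$ and $e_{h+2},\dots,e_n$. At most two eigenvalues differ from the cluster value $1$, whereas $n-h-2\ge3$.

*Example* 4.5 (the constants in (vi) and (vii)). Take $h=1$, $w_1=1$, $0<\varepsilon<1$, $\rho>0$, and

$$A=\operatorname{blkdiag}\left\{\begin{bmatrix}\varepsilon&\rho\\ \rho&1\end{bmatrix},\,I_{n-2}\right\}.$$

Then $M=\operatorname{diag}\{1/\varepsilon,1,\dots,1\}$, $\eta_1=\varepsilon^{-1/2}$, $\sigma_{\max}=1$, and $\rho_{\max}=\rho$. The eigenvalues of $MA$ are $1\pm\eta_1\rho$, together with $1$ repeated $n-2$ times.

- For $\varepsilon=4\rho^2$ and $\rho\to0$, the largest eigenvalue stays at $3/2$ while $\lambda_{\max}(A)\to1$. So the constant in $\mathcal O(\rho_{\max})$ cannot be independent of the last pivot.
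- For fixed $\varepsilon$ and $\rho\to0$, we have $\lambda_{\max}(A)=1+\mathcal O(\rho^2)$. So the upper bound in (4.1) is attained to first order in $\rho$.
- For $\varepsilon=1/9$ and $\rho=1$, the eigenvalues $-2$ and $4$ lie outside $[\lambda_{\min}(A),\lambda_{\max}(A)]$, whose endpoints are $(5\pm\sqrt{97})/9$. So the count $n-h-1$ cannot be increased in general.

*Example* 4.6 (pivots). Let $n=3$ and $h=2$, and let $A$ be the positive definite tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $1$. Suppose, contrary to the convention of subsection 2.2, that $T_2$ is taken as a single pivot, with $d_1=3$ and $d_2=1$, and let $w_1^2\ne w_2^2$. Computing in the orthonormal basis $p_1,p_2,u_3$ gives

$$\det(A-\lambda N)=\alpha\beta(2-\lambda)-\frac{\alpha+\beta}{2},\qquad \alpha=3(1-\lambda w_1^2),\quad\beta=1-\lambda w_2^2 .$$

At $\lambda=1/w_1^2$ and at $\lambda=1/w_2^2$ exactly one of $\alpha,\beta$ vanishes, so neither number is an eigenvalue of $MA$. Item (iv) would therefore fail without the convention.

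## 5. Conclusions.

We have proved all seven items of [1, Theorem 5.1] directly from the definitions. The clustering statements are the cases in which the right-hand side of (4.3) vanishes for structural reasons or by the choice of $a$. For $a=0$, the other eigenvalues are located by using that $M$ is the identity on $\mathcal K_h^\perp$. The argument needs no factorization of the preconditioner and no interlacing or perturbation theorem. It also yields one more eigenvalue in (vi) and an explicit error term in (vii).
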